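# ON OPTIMAL TAXES AND SUBSIDIES: AN ELEMENTARY PROOF AND A CORRECTION OF YOKOTE'S CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yokote (2020) studies job markets with integer valuations, quasi-linear utilities, gross substitutes, and floors and ceilings on hiring. His main theorem identifies optimal taxes/subsidies and their equilibrium salaries with the minimizers of a Lagrange function. We give a short proof of this characterization for integer salaries of arbitrary sign. The proof prices one worker at a time, using the fact that the coordinatewise minimum of two minimizers of a submodular function is again a minimizer. It invokes no intersection, separation, conjugacy, or equilibrium existence theorem. The published statement restricts salaries to be non-negative, and a two-worker example shows that it is false in that form. We determine exactly the markets in which it is true and prove it for all of them.

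Keywords: Job matching, taxation, gross substitutes, submodularity.

JEL Classification Numbers: C61, C78, D47, H21.

## 1. INTRODUCTION

A government that wants each hospital to employ a number of doctors within a given range can tax or subsidize hiring instead of enforcing the range. Yokote (2020, Theorem 2) characterizes the optimal policies of this kind in the model of Kojima et al. (2020), assuming integer valuations, quasi-linearity, and gross substitutes: together with their equilibrium salaries, they are the minimizers of an explicit function $F$. Our aim is to derive this characterization directly from the definition of gross substitutes.

We first prove a lemma on submodular functions. It says when the requirement "at most one hospital hires this doctor" can be replaced by a single integer price.

We then apply the lemma to the market. We let every hospital hire any doctors it likes, even those hired elsewhere, and restore exclusivity one doctor at a time. Each step is a minimization over one price. It therefore preserves submodularity, and the lemma applies again.

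The published theorem needs a correction. It minimizes $F$ over non-negative salaries, but clearing the market under a ceiling may require negative ones (Example 1). We prove the characterization with the sign restriction removed, and without Yokote's monotonicity assumption (Theorem 1). We deduce a necessary and sufficient condition for the published version (Theorem 2). The condition holds, for instance, if no doctor strictly prefers unpaid work to her outside option. We also recover Yokote's second main result, the $L^\natural$-convexity of $F$ (Theorem 3).

The earlier proofs rest on general duality or existence theorems. Yokote derives a saddle-point theorem from the $M^\natural$-concave intersection theorem (Murota 2003), applies it to three auxiliary problems, and combines their Lagrange functions. The shortest earlier proof we know is due to a referee and is outlined in his Section 5.3.5. It applies the L-convex intersection theorem, a consequence of discrete separation, to two $L^\natural$-convex summands of $F$. A second referee suggests following Ausubel (2006) and Sun and Yang (2009). Our Lemma 2 is the standard weak-duality step of that approach. It leaves open whether a suitable integer equilibrium exists, for which Yokote's Remark 3 appeals to submodular flows or to Fujishige and Tamura (2007). Our induction replaces these results. For more general existence and separation theorems, see Baldwin and Klemperer (2019) and Lang and Yang (2026).

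Several ingredients are known. The link between gross substitutes and submodular profit functions is due to Ausubel and Milgrom (2002). Lemma 3, which concerns a single hospital, is known from discrete convex analysis (Murota 2003; see also Kojima et al. 2020), and we include a direct proof. That proof uses the greedy structure of demand (Dress and Terhalle 1995; Paes Leme 2017) and examines ties between two bundles, as in Baldwin and Klemperer (2019). The price in Lemma 1 is a marginal contribution, as in Leonard (1983) and Gul and Stacchetti (1999); see also Yokote (2019).

The closest inductive argument we know is that of Alaei et al. (2010), who construct equilibria of unit-demand markets by removing one buyer or good. Using submodularity to drive such an induction is in the spirit of Rado's (1967) proof of Hall's theorem. To our knowledge, the induction in Section 5.4 has not appeared before.

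Section 2 states the lemma, Section 3 gives the model and the theorems, and Section 4 concludes. The proofs are collected in Section 5.

## 2. MATHEMATICAL PRELIMINARY: A UNIFORM-PRICE LEMMA

Let $K$ be a non-empty finite set. We write $\mathbf 1$ for the all-ones vector, $q(B)$ for $\sum_{k\in B}q_k$, and $\wedge,\vee$ for the coordinatewise minimum and maximum. A function $g:\mathbb Z^K\to\mathbb Z$ is **submodular** if
$$g(p\wedge q)+g(p\vee q)\le g(p)+g(q)\quad\text{for all }p,q\in\mathbb Z^K. \tag{1}$$
Functions of one coordinate are submodular. Submodularity survives addition, translation of the argument, and setting several coordinates equal to one another. We use three further elementary facts (Topkis 1978).

- **(S1)** If $p$ and $q$ minimize a submodular function, so does $p\wedge q$. This is immediate from (1).
- **(S2)** Let $g(p,u)$ be submodular on $\mathbb Z^K\times\mathbb Z$ and let $U\subseteq\mathbb Z$. If $\min_{u\in U}g(p,u)$ is attained for every $p$, then it is submodular in $p$. To see this, apply (1) to $(p,u)$ and $(q,u')$, where $u$ and $u'$ attain the two minima.
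- **(S3)** A function is submodular if its mixed second difference in every pair of distinct coordinates is everywhere non-positive. Indeed, the left side of (1) minus the right side is a telescoping sum of such differences.

In the next lemma, $K$ will be the set of hospitals, and $w(B)$ will be the largest surplus available when exactly the hospitals in $B$ hire a given doctor.

**Lemma 1 (Uniform Price).** *Let $w:2^K\to\mathbb Z\cup\{-\infty\}$ be such that $m=\max_{|B|\le1}w(B)$ is finite. Suppose that $g(q)=\max_{B\subseteq K}\{w(B)-q(B)\}$ is submodular on $\mathbb Z^K$. Then*
$$m=\min_{u\in\mathbb Z_+}\{u+g(u\mathbf 1)\}.$$

*Proof.* See Section 5.1. □

## 3. OPTIMAL TRANSFERS IN THE JOB MARKET

### 3.1. The Model

We use the notation of Yokote (2020). There is a set of **doctors** $D=\{1,\dots,n\}$ and a non-empty finite set of **hospitals** $H$. Let $\bar H=H\cup\{h_0\}$, where $h_0$ is the outside option, and let $\Omega=D\times H$. A **matching** is a map $\mu:D\to\bar H$, and $\mu(h)$ denotes the set of doctors sent to $h$.

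Doctor $d$ has a valuation $v_d:\bar H\to\mathbb Z$, and hospital $h$ has a revenue function $v_h:2^D\to\mathbb Z$. Given **salaries** $s\in\mathbb R^\Omega$ and per-hire **transfers** $t\in\mathbb R^H$, the payoffs are
$$v_d[s](h)=v_d(h)+s_{(d,h)},\qquad v_h[s,t](A)=v_h(A)+|A|t_h-\sum_{d\in A}s_{(d,h)},$$
where $s_{(d,h_0)}=0$. Their maxima are
$$V_d(s)=\max_{h\in\bar H}v_d[s](h),\qquad V_h(s,t)=\max_{A\subseteq D}v_h[s,t](A).$$
A set attaining the second maximum is **demanded**. We assume throughout that every hospital satisfies the condition of Kelso and Crawford (1982).

- **Gross substitutes:** if $A$ is demanded at $(s,0)$ and $s'\ge s$, then some set demanded at $(s',0)$ contains $\{d\in A:s'_{(d,h)}=s_{(d,h)}\}$.

A transfer acts as a uniform shift of a hospital's salaries, so the same property holds at every fixed $t$. Yokote also assumes that each $v_h$ is **monotone** with respect to inclusion. We assume this only where stated.

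Hospital $h$ has an integer floor and ceiling $0\le\underline\delta_h\le\bar\delta_h\le n$. Put $\mathcal F_h=\{A\subseteq D:\underline\delta_h\le|A|\le\bar\delta_h\}$. A matching is **feasible** if $\mu(h)\in\mathcal F_h$ for all $h\in H$. One exists exactly when $\sum_h\underline\delta_h\le n$. In that case, let $W$ be the maximum of
$$\mathbf V(\mu)=\sum_{d\in D}v_d(\mu(d))+\sum_{h\in H}v_h(\mu(h))$$
over feasible matchings. The feasible matchings attaining $W$ are **constrained efficient**.

### 3.2. Equilibrium, Optimality, and the Lagrange Function

A triple $(\mu,s,t)$ is an **uncompelled competitive equilibrium** if $v_d[s](\mu(d))=V_d(s)$ for all $d$ and $v_h[s,t](\mu(h))=V_h(s,t)$ for all $h$. We say that $(s,t)$ **supports** $\mu$ if, in addition, $\mu$ is feasible and, for all $h\in H$,
$$t_h>0\implies|\mu(h)|=\underline\delta_h,\qquad t_h<0\implies|\mu(h)|=\bar\delta_h. \tag{2}$$
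A transfer policy $t\in\mathbb Z^H$ is **optimal** if $(s,t)$ supports some matching for some $s$.

Yokote's Lagrange function is
$$F(s,t)=\sum_{d\in D}V_d(s)+\sum_{h\in H}\bigl\{V_h(s,t)+G_h(t_h)\bigr\},\qquad G_h(\tau)=\max\{-\underline\delta_h\tau,\,-\bar\delta_h\tau\}.$$
Thus $G_h(\tau)$ equals $-\underline\delta_h\tau$ for $\tau\ge0$ and $-\bar\delta_h\tau$ for $\tau<0$, and
$$G_h(\tau)+|A|\tau\ge0\quad\text{for all }A\in\mathcal F_h. \tag{3}$$

**Lemma 2.** *If $\mu$ is feasible, then $F(s,t)\ge\mathbf V(\mu)$, with equality if and only if $(s,t)$ supports $\mu$.*

*Proof.* See Section 5.2. □

The gross substitutes condition enters only through the next lemma. Let
$$C_h(s)=\max_{A\in\mathcal F_h}v_h[s,0](A)$$
be the profit of a hospital that is forced to respect its floor and ceiling.

**Lemma 3.** *For each $h\in H$:*

*(a) $V_h$ is submodular on $\mathbb Z^\Omega\times\mathbb Z^H$.*

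*(b) $C_h(s)=\min_{t_h\in\mathbb Z}\{V_h(s,t)+G_h(t_h)\}$ for all $s\in\mathbb Z^\Omega$.*

*Proof.* See Section 5.3. □

### 3.3. Main Theorems

**Theorem 1 (Characterization with Unrestricted Salaries).** *For $(s^*,t^*)\in\mathbb Z^\Omega\times\mathbb Z^H$, the following are equivalent:*

*(i) $(s^*,t^*)$ minimizes $F$ over $\mathbb Z^\Omega\times\mathbb Z^H$.*

*(ii) $(s^*,t^*)$ supports some matching.*

*If a feasible matching exists, then the minimum is attained and equals $W$. In that case some minimizer satisfies $s^*_{(d,h)}\ge v_d(h_0)-v_d(h)$ for all $(d,h)\in\Omega$.*

*Proof.* See Section 5.4. □

Yokote's Theorem 2 asserts that, for monotone revenues and $(s^*,t^*)\in\mathbb Z_+^\Omega\times\mathbb Z^H$, statement (ii) is equivalent to

*(i₊) $(s^*,t^*)$ minimizes $F$ over $\mathbb Z_+^\Omega\times\mathbb Z^H$.*

This fails without a further assumption.

**Example 1.** There are two doctors and one hospital $h$, with $v_d(h)=1$, $v_d(h_0)=0$, $v_h(A)=|A|$, $\underline\delta_h=0$, and $\bar\delta_h=1$. The revenue function is monotone and satisfies gross substitutes. For integer $s\ge0$ and integer $t$,
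$$F(s,t)=2+\sum_{d=1}^2\max\{s_{(d,h)},\,1+t\}+\max\{0,-t\}\ge3=F(0,-1).$$
Hence $(0,-1)$ satisfies (i₊). At non-negative salaries, however, both doctors strictly prefer $h$ to $h_0$. No equilibrium matching is then feasible, so (ii) fails. The unrestricted minimum is $W=2$, attained at $s=(-1,-1)$ and $t=-2$. ■

**Remark 1.** The published proof, after its equation (48), uses monotonicity to add to a hospital's staff any doctor who wishes to work there at salary zero. This addition can violate the ceiling, and under a tax it can also reduce profit. ■

To describe the effect of the sign restriction, define the **raised market** by replacing each $v_d(h_0)$ with $\max_{h\in\bar H}v_d(h)$. When a feasible matching exists, let $W^+$ be the value of $W$ in this market. Clearly $W^+\ge W$.

**Theorem 2 (Characterization with Non-negative Salaries).** *If no feasible matching exists, then no pair satisfies (i₊) or (ii). Otherwise, the minimum of $F$ over $\mathbb Z_+^\Omega\times\mathbb Z^H$ is attained and equals $W^+$, and the following hold for pairs in this domain:*

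*(a) If $W^+=W$, then (i₊) and (ii) are equivalent.*

*(b) If $W^+>W$, then some pair satisfies (i₊) and none satisfies (ii).*

*The equality $W^+=W$ holds if $v_d(h)\le v_d(h_0)$ for all $(d,h)\in\Omega$. It also holds if every $v_h$ is monotone and every $\bar\delta_h$ equals $n$.*

*Proof.* See Section 5.5. □

In particular, the published implication (ii) ⇒ (i₊) is always true. Its converse is true as soon as one integer pair with non-negative salaries satisfies (ii).

Finally, a function $g$ of integer vectors is **$L^\natural$-convex** if, for all $y,z$ in its domain and all $\lambda\in\mathbb Z_+$,
$$g\bigl((y+\lambda\mathbf 1)\wedge z\bigr)+g\bigl(y\vee(z-\lambda\mathbf 1)\bigr)\le g(y)+g(z). \tag{4}$$
The next result, which contains Yokote's Theorem 3, is not used in proving Theorems 1 and 2.

**Theorem 3 ($L^\natural$-Convexity).** *$F$ is $L^\natural$-convex on $\mathbb Z^\Omega\times\mathbb Z^H$ and on $\mathbb Z_+^\Omega\times\mathbb Z^H$.*

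*Proof.* See Section 5.6. □

## 4. CONCLUDING REMARKS

The two kinds of constraints in the model can be priced separately. Floors and ceilings are handled one hospital at a time, by the concavity of a finite sequence. The doctors' constraints, which tie the hospitals together, are handled one doctor at a time by Lemma 1.

The second step uses only that each $\mathcal F_h$ is non-empty, that each $C_h$ is submodular, and that a feasible matching exists. With no floors or ceilings, it is therefore also a short proof that integer-valued Kelso–Crawford markets have competitive equilibria with integer salaries. We neither use nor reprove Yokote's general saddle-point theorem.

## 5. THE APPENDICES

### 5.1. Proof of Lemma 1

If $|B|\le1$ and $u\ge0$, then $u+g(u\mathbf 1)\ge w(B)+u(1-|B|)\ge w(B)$. Hence $u+g(u\mathbf 1)\ge m$, and it remains to attain equality.

If $w(\emptyset)=-\infty$, then $u+g(u\mathbf 1)=\max_{B\ne\emptyset}\{w(B)-u(|B|-1)\}$, which equals $m$ for large $u$.

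Otherwise, put $u=m-w(\emptyset)$ and $M=\max_Bw(B)-w(\emptyset)$, so that $0\le u\le M$. For $k\in K$, let $q^k$ have $u$ in coordinate $k$ and $M$ elsewhere. At $q^k$, neither $\{k\}$ nor any set containing another element yields more than $w(\emptyset)$. Thus $g(q^k)=w(\emptyset)$. Since $g\ge w(\emptyset)$ everywhere, each $q^k$ minimizes $g$. By (S1), so does $\bigwedge_kq^k=u\mathbf 1$. Therefore $u+g(u\mathbf 1)=u+w(\emptyset)=m$. □

### 5.2. Proof of Lemma 2

Salaries paid equal salaries received, so
$$
\begin{aligned}
F(s,t)-\mathbf V(\mu)={}&\sum_{d\in D}\bigl\{V_d(s)-v_d[s](\mu(d))\bigr\}+\sum_{h\in H}\bigl\{V_h(s,t)-v_h[s,t](\mu(h))\bigr\}\\
&+\sum_{h\in H}\bigl\{G_h(t_h)+|\mu(h)|t_h\bigr\}.
\end{aligned}
$$
Every term in braces is non-negative, by definition or by (3). The first two sums vanish exactly when $(\mu,s,t)$ is an uncompelled competitive equilibrium. The third vanishes exactly when (2) holds. □

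### 5.3. Proof of Lemma 3

#### 5.3.1. Preliminaries

Fix $h$, and write $p_d=s_{(d,h)}$ and $\tau=t_h$. For a given $p\in\mathbb R^D$, each $A\subseteq D$ defines a line $\tau\mapsto v_h(A)-p(A)+|A|\tau$. Call $p$ **generic** if these lines are distinct and no three pass through one point.

**Claim 1.** *Generic vectors are dense in $\mathbb R^D$. For generic $p$, as $\tau$ increases from $-\infty$ to $+\infty$, the demanded set grows from $\emptyset$ to $D$ by adding one doctor at a time.*

*Proof.* If two of the lines coincide, then $p$ satisfies a non-trivial linear equation. If three distinct lines meet, their sets can be labeled so that $|B|=\alpha|A|+(1-\alpha)|A'|$ with $0<\alpha<1$, and then
$$v_h(B)-p(B)=\alpha\{v_h(A)-p(A)\}+(1-\alpha)\{v_h(A')-p(A')\}.$$
This equation in $p$ is also non-trivial, because no vertex of the unit cube lies between two others. So the non-generic vectors lie in finitely many hyperplanes.

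Let $p$ be generic and consider the upper envelope of the lines. It starts with $\emptyset$ and ends with $D$. Away from its kinks, one set is demanded. At a kink, exactly two sets $A$ and $B$ are demanded, with $|A|<|B|$, and demand passes from $A$ to $B$. Suppose that $B\setminus A$ contains distinct doctors $a$ and $b$. Raising $p_a$ leaves $A$ as the only demanded set, so $b$ is dropped, contrary to gross substitutes. Hence $|B\setminus A|=1$ and $A\subset B$. □

#### 5.3.2. Proof of (a)

Fix $d$, and let $y=(p_{-d},\tau)$ collect the variables other than $p_d$. Let $\pi(y)$ be the best payoff from sets without $d$. Write the best payoff from sets containing $d$ as $\pi(y)+\rho(y)-p_d$. Then $\rho$ is continuous and
$$V_h=\pi(y)+\max\{0,\rho(y)-p_d\}. \tag{5}$$

We show that $\rho$ is non-decreasing. Otherwise, raising one coordinate of some $y$ gives $y'$ with $\rho(y')<p_d<\rho(y)$ for a suitable real $p_d$. Doctor $d$ then belongs to every demanded set before the rise and to none after it. If the coordinate is a salary, this contradicts gross substitutes. If it is $\tau$, perturb $p$ to a generic vector while keeping both strict inequalities. This contradicts Claim 1.

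By (5), the change in $V_h$ when $p_d$ rises by one is a non-increasing function of $\rho(y)$, and hence of $y$. Every pair of distinct coordinates of $(p,\tau)$ includes some $p_d$, so (S3) gives (a). □

#### 5.3.3. Proof of (b)

By (3), $V_h+G_h\ge C_h$ for every $\tau$. We find an integer $\tau$ giving equality.

Let $c_j=\max_{|A|=j}\{v_h(A)-p(A)\}$ for $0\le j\le n$, so that $V_h=\max_j\{c_j+j\tau\}$. For generic $p$, Claim 1 shows that each $j$ attains this maximum at some $\tau$. Hence $c_{j-1}+c_{j+1}\le2c_j$ for $0<j<n$. By continuity, the sequence $(c_j)$ is concave for every $p$.

Now let $p$ be integral, and let $k$ maximize $c_j$ over $\underline\delta_h\le j\le\bar\delta_h$, so that $C_h=c_k$. If $k$ is a global maximizer, take $\tau=0$. If not, concavity gives a strictly better neighbor of $k$, which must lie outside the interval. There are two cases.

- If $k=\underline\delta_h$ and $c_{k-1}>c_k$, take $\tau=c_{k-1}-c_k>0$.
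- If $k=\bar\delta_h$ and $c_{k+1}>c_k$, take $\tau=c_k-c_{k+1}<0$.

In every case, $\tau$ is an integer, $k$ maximizes the concave sequence $c_j+j\tau$, and $G_h(\tau)=-k\tau$. Thus $V_h+G_h=c_k$. □

### 5.4. Proof of Theorem 1

If there is no feasible matching, then (ii) never holds. Neither does (i), because for large integers $\lambda$,
$$F(\lambda\mathbf 1,\lambda\mathbf 1)=\text{constant}+\lambda\Bigl(n-\sum_{h\in H}\underline\delta_h\Bigr), \tag{6}$$
which tends to $-\infty$.

Suppose that a feasible matching exists. By Lemma 2, $F\ge W$, and (ii) holds exactly when $F(s^*,t^*)=W$. It therefore suffices to find one integer pair with $F(s,t)=W$ and $s\ge r$, where
$$r_{(d,h)}=v_d(h_0)-v_d(h).$$

For $0\le k\le n$, a **$k$-assignment** is a family $(A_h)_{h\in H}$, with $A_h\in\mathcal F_h$, in which each of the doctors $1,\dots,k$ belongs to at most one $A_h$. The other doctors may be hired by several hospitals. For $q_{k+1},\dots,q_n\in\mathbb Z^H$, define
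$$\Phi_k(q_{k+1},\dots,q_n)=\max_{k\text{-assignments}}\ \sum_{h\in H}\Bigl\{v_h(A_h)-\sum_{d\in A_h}r_{(d,h)}-\sum_{d\in A_h,\ d>k}q_{d,h}\Bigr\}. \tag{7}$$
This is finite, since a feasible matching gives a $k$-assignment. The hospitals choose independently when $k=0$, and the $n$-assignments are the feasible matchings. Hence
$$\Phi_0(q)=\sum_{h\in H}C_h(r+q),\qquad \Phi_n=W-\sum_{d\in D}v_d(h_0). \tag{8}$$

**Claim 2.** *Every $\Phi_k$ is submodular, and for $1\le k\le n$,*
$$\Phi_k(q_{k+1},\dots,q_n)=\min_{u\in\mathbb Z_+}\bigl\{u+\Phi_{k-1}(u\mathbf 1,q_{k+1},\dots,q_n)\bigr\}. \tag{9}$$

*Proof.* By Lemma 3 and (S2), each $C_h$ is submodular, and so is $\Phi_0$.

Suppose that $\Phi_{k-1}$ is submodular, and fix $q_{k+1},\dots,q_n$. For $B\subseteq H$, let $w(B)$ be the maximum of the sum in (7) over the $(k-1)$-assignments with $\{h:k\in A_h\}=B$. Put $w(B)=-\infty$ if there are none. Then
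$$\Phi_{k-1}(q_k,\dots,q_n)=\max_{B\subseteq H}\{w(B)-q_k(B)\},\qquad \Phi_k(q_{k+1},\dots,q_n)=\max_{|B|\le1}w(B).$$
Lemma 1 gives (9). By (9) and (S2), $\Phi_k$ is submodular. □

Applying (9) for $k=n,n-1,\dots,1$ yields $u_n,\dots,u_1\in\mathbb Z_+$ such that
$$\Phi_n=\sum_{d\in D}u_d+\Phi_0(u_1\mathbf 1,\dots,u_n\mathbf 1).$$
Set $s_{(d,h)}=r_{(d,h)}+u_d$, so that $s\ge r$. Every hospital offers doctor $d$ the utility $v_d(h_0)+u_d$, and hence $V_d(s)=v_d(h_0)+u_d$. Choose each $t_h$ to attain the minimum in Lemma 3(b). By (8),
$$F(s,t)=\sum_{d\in D}\{v_d(h_0)+u_d\}+\sum_{h\in H}C_h(s)=\sum_{d\in D}v_d(h_0)+\Phi_n=W.\qquad\square$$

### 5.5. Proof of Theorem 2

The case without a feasible matching follows from (6), whose salaries are non-negative. Suppose that a feasible matching exists, and let $F^+$ be the Lagrange function of the raised market.

If $s\ge0$, then $V_d(s)\ge\max_{h\in\bar H}v_d(h)$, so $F^+(s,t)=F(s,t)$. Theorem 1, applied to the raised market, shows that $F^+$ has minimum $W^+$. Its last assertion gives a minimizer with $s\ge0$, since the raised outside option is worth at least every $v_d(h)$. Hence $F$ attains the minimum $W^+$ on $\mathbb Z_+^\Omega\times\mathbb Z^H$.

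On this domain, (i₊) therefore says that $F(s^*,t^*)=W^+$. By Lemma 2, (ii) says that $F(s^*,t^*)=W$. This proves (a) and (b).

Under the first sufficient condition, the two markets coincide. Under the second, take a matching attaining $W^+$ and move each unmatched doctor to an option maximizing her original valuation. The new matching is feasible, each doctor's original valuation of it equals her previous raised valuation, and no revenue falls. Thus $W\ge W^+$. □

### 5.6. Proof of Theorem 3

Put $y'=(y+\lambda\mathbf 1)\wedge z$ and $z'=y\vee(z-\lambda\mathbf 1)$. If $y$ and $z$ have non-negative salaries, so do $y'$ and $z'$. It therefore suffices to verify (4) for each summand of $F$ on the unrestricted domain.

The function $V_h$ is unchanged when all salaries and transfers rise by $\lambda$. Since $z'+\lambda\mathbf 1=(y+\lambda\mathbf 1)\vee z$, inequality (4) is Lemma 3(a) applied to $y+\lambda\mathbf 1$ and $z$.

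For any numbers $a$ and $b$, the numbers $\min\{a+\lambda,b\}$ and $\max\{a,b-\lambda\}$ lie between them and have sum $a+b$. So every convex function of one variable satisfies (4). This covers $G_h$.

Finally, $V_d=\varphi\circ f$, where $f(s,t)=\max_{h\in H}v_d[s](h)$ and $\varphi(a)=\max\{v_d(h_0),a\}$. We have
$$f(y')\le\min\{f(y)+\lambda,f(z)\},\qquad f(z')=\max\{f(y),f(z)-\lambda\}.$$
As $\varphi$ is non-decreasing and convex, the one-variable case gives (4) for $V_d$. □
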